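# Weighted Sup-Norm Contractions in Dynamic Programming: From One Weight per Policy to One Weight for All

Claude

*Autonomous unpublished manuscript*

**Abstract**

The contractive theory of dynamic programming assumes that the mappings of all stationary policies are contractions with respect to one weighted sup-norm, with one modulus. We ask whether it is enough that each policy have a weight and a modulus of its own, on a given space of functions. We show that it is, for nonlinear mappings on arbitrary measurable state spaces, under an attainment condition on the controls (such as finiteness) and a regularity condition that expresses countable additivity. More precisely, the best common modulus equals the best modulus of a single worst stationary policy. We do not assume monotonicity, irreducibility, quasi-compactness, or compactness of the state space.

For Markovian decision problems, it follows that a stationary policy attains the joint spectral radius of the transition operators, and that the weighted sup-norm assumption is necessary as well as sufficient for the norm convergence of iterative policy evaluation. We also extend to Borel state spaces the contraction property of stochastic shortest path problems. Examples show that the conclusion fails without regularity, and that the analogous statement for mixing rates is false.

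## 1. INTRODUCTION

The abstract dynamic programming (DP) model of Denardo [Den67], in the weighted form studied by Bertsekas [Ber12], rests on an assumption with two parts. The mapping $T_\mu$ of each stationary policy $\mu$ must be a weighted sup-norm contraction, and the weight and modulus must be the same for all $\mu$. The first part concerns uncontrolled systems, one at a time. The second makes Bellman's mapping a contraction, and underlies the error bounds for value iteration (VI) and policy iteration (PI). In this paper we ask whether the second part follows from the first.

The question arises in Section 7 of [Ber12], which gives two conditions for a stochastic shortest path (SSP) problem to be contractive. With finitely many states, the condition is imposed on each policy separately. With countably many states, it is a bound that is uniform over policies. We will see that this uniformity need not be assumed.

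For finite-state Markovian decision problems (MDP), the passage from individual policies to a common weight is classical; see Veinott [Vei69], who credits A. J. Hoffman, and Tseng [Tse90]. In spectral terms, the joint spectral radius of a family of nonnegative matrices with independently chosen rows is the spectral radius of one of them (Blondel and Nesterov [BlN09]). The closest infinite-dimensional result known to us is due to Akian, Gaubert, and Nussbaum [AGN11]. It covers suprema of nonlinear homogeneous mappings, under a quasi-compactness condition that supplies an eigenvector.

The DP literature on infinite state spaces has generally imposed bounds that are uniform over policies; see Pliska [Pli78], Dekker, Hordijk, and Spieksma [DHS94], and Feinberg and Huang [FeH19]. Van Hee and Wessels [HeW78] characterize the existence of a common weight for countable-state MDP by conditions of this kind, including one on the spectral radius. For such MDP our Prop. 3.1(a) is close to their work, and we claim no novelty for it in that case. Other ways of relaxing one-stage contraction are developed in [StZ21], [Tod23], [PSY26], and [LRD26].

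Our main result is that a single stationary policy determines the best common modulus. To our knowledge this has not been shown on general state spaces without quasi-compactness, even for MDP with two controls. The difficulty is that an eigenvector need not exist, and measurable policies need not have pointwise convergent subsequences. We prove instead an alternative: either slow decay can be confined to infinitely many disjoint sets of states, and then produced by one policy, or there is a nonzero function that does not decay at all. The first case is a gliding hump argument, related to Ornstein's construction of stationary policies [Orn69]. The second uses Egorov's theorem in place of compactness.

Section 2 describes the model, Section 3 proves the main result, and Section 4 examines its assumptions. Sections 5 and 6 treat MDP and SSP problems.

## 2. A FRAMEWORK WITH POLICY-DEPENDENT WEIGHTS

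Let $X$ and $U$ be measurable spaces of states and controls, and let $U(x)\subset U$ be the nonempty constraint set at $x$. A *policy* is a measurable function $\mu$ with $\mu(x)\in U(x)$ for all $x$. We denote the set of policies by $\mathcal M$, and assume that every feasible pair $(x,u)$ is used by some policy. When all subsets of $X$ are measurable we speak of the *discrete setting*. This is the setting of [Ber12], and it allows $X$ to be uncountable.

Policies can be *pasted*: if measurable sets $D_1,D_2,\ldots$ partition $X$ and $\mu_i\in\mathcal M$, the function equal to $\mu_i$ on $D_i$ is a policy.

Fix a measurable function $v>0$. For a positive function $w$ write
$$\|J\|_w=\sup_{x\in X}\frac{|J(x)|}{w(x)},$$
and abbreviate $\|\cdot\|_v$ to $\|\cdot\|$. Let $B(X)$ be the space of measurable $J$ with $\|J\|<\infty$, and let $B_+(X)$ consist of its nonnegative elements. A *weight* is a measurable $w$ such that $w/v$ is bounded above and away from zero. These are exactly the positive measurable functions whose sup-norm defines the same space $B(X)$.

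Given real numbers $H(x,u,J)$ for $u\in U(x)$ and $J\in B(X)$, let
$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\inf_{u\in U(x)}H(x,u,J).$$
In Sections 2-4 these mappings are assumed to take $B(X)$ into itself. Consider the inequality
$$\|T_\mu J-T_\mu J'\|_w\le\alpha\|J-J'\|_w,\qquad\forall\ J,J'\in B(X).\tag{2.1}$$
Let $\alpha(\mu)$ be the infimum of the $\alpha$ for which it holds with some weight $w$. Let $\alpha^*$ be the infimum of the $\alpha$ for which it holds for all $\mu$ with a single weight. Clearly $\alpha(\mu)\le\alpha^*$. The contraction assumption of [Ber12] holds for some weight if and only if $\alpha^*<1$.

### 2.1 The Sensitivity Mappings

For $h\in B_+(X)$, define
$$G(x,u,h)=\sup\left\{\frac{H(x,u,J+d)-H(x,u,J)}{t}\ \Big|\ t>0,\ \ J,d\in B(X),\ \ |d|\le th\right\},$$
and
$$(G_\mu h)(x)=G\big(x,\mu(x),h\big),\qquad (Gh)(x)=\sup_{u\in U(x)}G(x,u,h).$$
Since $\|d\|_w\le t$ means $|d|\le tw$, Eq. (2.1) is equivalent to
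$$G_\mu w\le\alpha w.\tag{2.2}$$

The function $G(x,u,\cdot)$ is nonnegative, monotone, and positively homogeneous. It is also subadditive. Indeed, if $|d|\le t(h+h')$ and $d_1$ is the truncation of $d$ to $[-th,th]$, then $|d-d_1|\le th'$, so the change from $J$ to $J+d$ can be made in two admissible steps. None of this requires $H$ to be monotone.

**Assumption 2.1: (Boundedness and Selection)** For all $h\in B_+(X)$ and $\mu\in\mathcal M$, the functions $G_\mu h$ and $Gh$ belong to $B_+(X)$. For all $h\in B_+(X)$ and $\lambda\in(0,1)$, some policy $\mu$ satisfies $G_\mu h\ge\lambda Gh$.

**Assumption 2.2: (Regularity)** For all $\mu\in\mathcal M$ and $h\in B_+(X)$:

(a) If $h_n\in B_+(X)$ and $h_n\uparrow h$ pointwise, then $G_\mu h_n\uparrow G_\mu h$.

(b) There is a transition probability $q(dy\mid x)$ on $X$ such that $\big(G_\mu(1_Ah)\big)(x)=(G_\mu h)(x)$ whenever $q(A\mid x)=1$. Here $1_A$ is the indicator of $A$.

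**Assumption 2.3: (Attainment)** For all $h\in B_+(X)$, some policy $\mu$ satisfies $G_\mu h=Gh$.

In the discrete setting, Assumption 2.1 says only that the $T_\mu$ have a common Lipschitz constant, however large. If in addition each $U(x)$ is finite, Assumption 2.3 is automatic. Assumption 2.1 then holds as soon as each $T_\mu$ is Lipschitz, because $Gv=G_\mu v$ for some $\mu$.

The following examples show that Assumption 2.2 holds in the usual models.

**Example 2.1 (Countable State Spaces)**

Suppose that each $H(x,u,\cdot)$ is either lower or upper semicontinuous along norm-bounded, pointwise convergent sequences. For monotone $H$, this amounts to continuity along increasing or along decreasing sequences, as in [Ber77].

Then Assumption 2.2(a) holds, for any $X$. To see this, let $|d|\le th$, and let $d_n$ be the truncation of $d$ to $[-th_n,th_n]$, so that $d_n\to d$. Depending on the type of semicontinuity, one of the sequences
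$$H(x,u,J+d_n)-H(x,u,J),\qquad H(x,u,J+d)-H(x,u,J+d-d_n)$$
has lower limit at least $H(x,u,J+d)-H(x,u,J)$. Both are bounded above by $tG(x,u,h_n)$.

If $X$ is countable, Assumption 2.2(b) holds with any $q$ that gives every state positive probability.

**Example 2.2 (Stochastic Models on General Spaces)**

Suppose that $H$ is semicontinuous as above. Suppose also that, for some transition probability $p$, the value $H(x,u,J)$ is unaffected by changes of $J$ on sets of $p(\cdot\mid x,u)$-measure zero. Replacing $d$ by $1_Ad$ in the definition of $G$ gives Assumption 2.2(b), with $q(\cdot\mid x)=p(\cdot\mid x,\mu(x))$. This covers expected values, as well as nonlinear certainty equivalents such as the exponential one.

**Example 2.3 (Minimax Problems)**

In the discrete setting, let $H(x,u,J)=\sup_z\tilde H(x,u,z,J)$, where $z$ ranges over an arbitrary set. Suppose that each $\tilde H(x,u,z,\cdot)$ is continuous along bounded pointwise convergent sequences, and involves the values of $J$ at countably many states. Then $H$ is lower semicontinuous, so Assumption 2.2(a) holds.

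For part (b), let $u=\mu(x)$, and choose $t_m,J_m,d_m,z_m$ with $|d_m|\le t_mh$ and
$$\frac{\tilde H(x,u,z_m,J_m+d_m)-H(x,u,J_m)}{t_m}\to G(x,u,h).$$
Let $q(\cdot\mid x)$ give positive probability to every state involved in some $\tilde H(x,u,z_m,\cdot)$. If $q(A\mid x)=1$, these quotients are unchanged when $d_m$ is replaced by $1_Ad_m$.

## 3. EXISTENCE OF A COMMON WEIGHT

Our main results are the following two propositions.

**Proposition 3.1: (The Best Common Modulus)** Let Assumptions 2.1 and 2.2 hold. Then:

(a) $\alpha^*=\sup_{\mu\in\mathcal M}\alpha(\mu)$.

(b) If Assumption 2.3 also holds, there is a policy $\mu$ with $\alpha(\mu)=\alpha^*$.

(c) With or without Assumption 2.3, we have $\alpha^*<1$ if and only if $\alpha(\mu)<1$ for all $\mu$, and
$$\lim_{k\to\infty}(G_{\mu_0}\cdots G_{\mu_k}v)(x)=0,\qquad\forall\ x\in X,\ \ \mu_0,\mu_1,\ldots\in\mathcal M.\tag{3.1}$$

**Proposition 3.2: (Uniform Contraction)** Suppose that each $T_\mu$ is a contraction with respect to $\|\cdot\|_{w_\mu}$, where the weight $w_\mu$ and the modulus may depend on $\mu$. If Assumptions 2.1-2.3 hold, there are a weight $w$ and an $\alpha<1$ such that $T$ and all the $T_\mu$ are contractions of modulus $\alpha$ with respect to $\|\cdot\|_w$.

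In particular, this is so in the discrete setting if $X$ is countable, each $U(x)$ is finite, and $H$ is semicontinuous as in Example 2.1.

Proposition 3.2 makes the theory of [Ber12] available under a policy-by-policy hypothesis. Bellman's equation has a unique solution in $B(X)$, VI converges geometrically from any initial function, and the bounds for lookahead and approximate VI apply with the weight $w$ (Props. 2.1, 3.2, and 4.2 of [Ber12]). If $H$ is monotone, so do the results for exact, approximate, and optimistic PI (Props. 5.1, 5.3, and 6.1 there).

We prove the propositions by means of three lemmas. Call $F:B_+(X)\mapsto B_+(X)$ *sublinear* if it is monotone, positively homogeneous, and subadditive. Such a mapping satisfies
$$Fh-Fh'\le F\big((h-h')^+\big).\tag{3.2}$$
The numbers $\|F^kv\|$ are submultiplicative, so we may define
$$r(F)=\lim_{k\to\infty}\|F^kv\|^{1/k}=\inf_{k\ge1}\|F^kv\|^{1/k}.$$
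The first lemma is standard (cf. [AGN11]).

**Lemma 3.1:** Let $F$ be sublinear.

(a) If $\lambda>r(F)$, there is a weight $w$ with $w=v+\lambda^{-1}Fw$. Conversely, if $Fw\le\lambda w$ for some weight $w$, then $r(F)\le\lambda$.

(b) If $r(F)<1$, there is a constant $K$ such that, for $h\in B_+(X)$ and $c\ge0$,
$$h\le cv+Fh\quad\Rightarrow\quad\|h\|\le Kc.$$

(c) If $Fh\ge\lambda h$ for some $\lambda>0$ and some nonzero $h\in B_+(X)$, then $r(F)\ge\lambda$.

**Proof:** (a) Let $\Phi h=v+\lambda^{-1}Fh$. If $h\le h'+cv$, then by induction
$$\Phi^kh\le\Phi^kh'+c\lambda^{-k}F^kv.$$
Hence some power of $\Phi$ is a contraction, and $\Phi$ has a fixed point $w\ge v$. For the converse, use $F^kw\le\lambda^kw$ and the fact that $v$ and $w$ are comparable.

(b) Let $w=v+Fw$ and $d=(h-cw)^+$. By Eq. (3.2), $d\le Fd$, so $d\le\|d\|F^kv$ for all $k$. Thus $d=0$, and we may take $K=\|w\|$.

(c) We have $\|h\|F^kv\ge F^kh\ge\lambda^kh$. **Q.E.D.**

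By part (a) and Eq. (2.2),
$$\alpha(\mu)=r(G_\mu),\qquad\alpha^*=r(G).$$

For the next two lemmas, fix a sequence of policies $\{\mu_n\}$, and let $\mathcal M_0$ be the set of policies obtained by pasting them. Define
$$Fh=\sup_nG_{\mu_n}h,\qquad F_Ah=1_AF(1_Ah),$$
for measurable $A\subset X$. We use only that the $G_{\mu_n}$ and $F$ map $B_+(X)$ into itself, and that the $\mu_n$ satisfy Assumption 2.2.

The mappings $F$ and $F_A$ are sublinear, and $F$ preserves increasing limits in $B_+(X)$. Moreover, for each $h$ and $\lambda\in(0,1)$, some $\mu\in\mathcal M_0$ satisfies $G_\mu h\ge\lambda Fh$: at each state, use the first $\mu_n$ for which this inequality holds.

**Lemma 3.2:** Suppose that $r(G_\mu)<1$ for all $\mu\in\mathcal M_0$. If measurable sets $A_1\supset A_2\supset\cdots$ have empty intersection, then $r(F_{A_j})<1$ for some $j$.

**Proof:** Assume that $r(F_{A_j})\ge1$ for all $j$. For a set $A$ and $\lambda\in(0,1]$, define
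$$z_0^{\lambda,A}=0,\qquad z_{k+1}^{\lambda,A}=1_A\big(v+\lambda Fz_k^{\lambda,A}\big).$$
These functions increase with $k$, $\lambda$, and $A$.

Fix $j$ and let $A=A_j$. We claim that $\sup_k\|z_k^{1,A}\|=\infty$. Otherwise the limit $z$ would belong to $B_+(X)$ and satisfy $z=1_A(v+Fz)$. Then $w=z+1_{X\setminus A}v$ would be a weight with
$$F_Aw=w-v\le\big(1-1/\|w\|\big)w,$$
contrary to $r(F_A)\ge1$.

Given an integer $i$, we can therefore find $k$ and $x$ with $z_k^{1,A_j}(x)>i\,v(x)$. As $m\to\infty$, the sets $A_j\setminus A_m$ increase to $A_j$. Since $F$ preserves increasing limits, induction on $k$ gives
$$z_k^{1-1/m,\ A_j\setminus A_m}\uparrow z_k^{1,A_j}.$$
Choose $m>j$ so large that the function $z$ on the left satisfies $z(x)>i\,v(x)$. Because the iterates increase with $k$,
$$z\le v+(1-1/m)Fz\le v+G_\mu z$$
for some $\mu\in\mathcal M_0$. Also, $z$ vanishes outside $A_j\setminus A_m$.

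Repeat this construction for $i=1,2,\ldots$, each time taking for $j$ the preceding $m$. We obtain disjoint sets $D_i$, policies $\mu^i\in\mathcal M_0$, and functions $z^i\in B_+(X)$ such that
$$z^i=0\ \text{ off }D_i,\qquad\|z^i\|>i,\qquad z^i\le v+G_{\mu^i}z^i.$$

Let $\mu\in\mathcal M_0$ agree with $\mu^i$ on $D_i$ for every $i$. Then $z^i\le v+G_\mu z^i$ holds on $D_i$, where the two policies agree. It also holds elsewhere, since $z^i=0$ there. By Lemma 3.1(b) the norms $\|z^i\|$ are bounded, a contradiction. **Q.E.D.**

The last lemma gives the alternative described in the introduction.

**Lemma 3.3:** Suppose that $h_n\in B_+(X)$ and $c_n\downarrow0$ satisfy
$$\|h_n\|=1,\qquad h_n\le c_nv+G_{\mu_n}h_n,\qquad n=1,2,\ldots.\tag{3.3}$$
Then at least one of the following holds:

(i) Some $\mu\in\mathcal M_0$ has $r(G_\mu)\ge1$.

(ii) There is a nonzero $h\in B_+(X)$ with $h\le Fh$.

**Proof:** Assume that (i) fails. We proceed in three steps.

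*Step 1: Restriction of the state space.* Choose $x_n$ with $h_n(x_n)\ge v(x_n)/2$. Let $q_n$ be the transition probability of Assumption 2.2(b) for $\mu_n$ and $h_n$. Define
$$q=\sum_{n\ge1}2^{-n}q_n,\qquad\nu=\sum_{n\ge1}\sum_{k\ge0}2^{-n-k-1}q^k(\cdot\mid x_n),$$
where $q^k$ is the $k$-step transition probability and $q^0(\cdot\mid x)$ is the unit mass at $x$.

The functions $\sup_{m\ge n}h_m/v$ decrease with $n$, so they converge pointwise. By Egorov's theorem, they converge uniformly on each member of an increasing sequence of measurable sets $E_j$, whose union $E$ has $\nu(E)=1$. Let
$$S=\big\{x\mid q^k(E\mid x)=1\text{ for all }k\ge0\big\},\qquad S_j=S\cap E_j.$$
Then $S$ is measurable, contains every $x_n$, and is the union of the $S_j$. The identity $q^{k+1}(E\mid x)=\int q^k(E\mid y)\,q(dy\mid x)$ shows that $q(S\mid x)=1$ for $x\in S$. Hence $G_{\mu_n}(1_Sh_n)=G_{\mu_n}h_n$ on $S$.

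Put $f_n=1_S\sup_{m\ge n}h_m$ and $f=\lim_nf_n$. For $m\ge n$, Eq. (3.3) gives
$$1_Sh_m\le c_mv+G_{\mu_m}(1_Sh_m)\le c_nv+Ff_n.$$
Therefore
$$f_n\le c_nv+Ff_n,\qquad\|f_n\|\ge1/2.\tag{3.4}$$

*Step 2: Construction of $h$.* The sets $S\setminus S_j$ decrease to the empty set. By Lemma 3.2, we can fix $j$ such that $A=S\setminus S_j$ has $r(F_A)<1$. Define on $B_+(X)$ the mapping
$$\Psi h=1_{S_j}f+1_AFh.$$
Any two of its values agree off $A$. If $h$ and $h'$ agree off $A$, Eq. (3.2) gives $|\Psi h-\Psi h'|\le F_A|h-h'|$. Thus, for arbitrary $h$ and $h'$,
$$|\Psi^{k+1}h-\Psi^{k+1}h'|\le\|Fv\|\,\|h-h'\|\,F_A^kv.$$
Some power of $\Psi$ is therefore a contraction. The fixed point $h$ of $\Psi$ satisfies
$$h=f\ \text{ on }S_j,\qquad h=Fh\ \text{ on }A,\qquad h=0\ \text{ off }S.\tag{3.5}$$

*Step 3: Comparison with $f_n$.* Let $d_n=(f_n-h)^+$ and $\eta_n=\|1_{S_j}(f_n-f)\|$. By the choice of $E_j$, we have $\eta_n\to0$. Off $A$ we have $d_n\le\eta_nv$. On $A$, Eqs. (3.2), (3.4), and (3.5) yield
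$$d_n\le c_nv+Fd_n\le c_nv+\eta_nFv+F(1_Ad_n).$$
Consequently,
$$1_Ad_n\le\big(c_n+\eta_n\|Fv\|\big)v+F_A(1_Ad_n).$$
By Lemma 3.1(b), $\|1_Ad_n\|\to0$, and hence $\|d_n\|\to0$.

Since $f_n\le h+d_n$, Eq. (3.4) implies that $\|h\|\ge1/2$. On $S_j$ we have
$$h=f\le f_n\le c_nv+Fh+\|d_n\|Fv,$$
and in the limit $h\le Fh$. On the rest of $X$ this inequality follows from Eq. (3.5). **Q.E.D.**

**Proof of Props. 3.1 and 3.2:** Parts (a) and (b) of Prop. 3.1 are trivial if $\alpha^*=0$. Otherwise, after multiplying $H$ by a positive constant, we may assume that $r(G)=1$.

Let $\lambda_n=1+1/n$, and let $w_n=v+\lambda_n^{-1}Gw_n$ as in Lemma 3.1(a). Then
$$Gw_n=\lambda_n(w_n-v)\le\lambda_n\big(1-1/\|w_n\|\big)w_n.$$
The coefficient on the right is at least $r(G)=1$, so $\|w_n\|\ge n+1$. Choose $\mu_n$ with $G_{\mu_n}w_n\ge\lambda_n^{-1}Gw_n$. Then $h_n=w_n/\|w_n\|$ satisfies Eq. (3.3) with $c_n=1/(n+1)$, and Lemma 3.3 applies.

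In case (i), some policy has $\alpha(\mu)=1$, which proves (a) and (b). In case (ii), we have $h\le Fh\le Gh$. For each $\lambda\in(0,1)$ there is then a policy with $G_\mu h\ge\lambda h$, so that $\alpha(\mu)\ge\lambda$ by Lemma 3.1(c). This proves (a). Under Assumption 2.3 we may take $\lambda=1$, which proves (b).

The conditions in (c) are necessary by Eq. (2.2). If they hold, then $\alpha^*\le1$ by part (a). Suppose that $\alpha^*=1$. Case (i) is excluded, so there is a nonzero $h\in B_+(X)$ with $h\le Gh$. Choose $\gamma_k\in(0,1)$ with $\gamma=\prod_k\gamma_k>0$, and policies with $G_{\mu_k}h\ge\gamma_kh$. Then
$$G_{\mu_0}\cdots G_{\mu_k}v\ge\gamma h/\|h\|$$
for all $k$, contrary to Eq. (3.1).

Under the hypotheses of Prop. 3.2, part (b) gives $\alpha^*<1$. Thus Eq. (2.1) holds for all $\mu$, with one weight and one $\alpha<1$. It passes to $T$ by taking the infimum over controls. **Q.E.D.**

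Case (i) cannot be removed from Lemma 3.3. Let $X=\{1,2,\ldots\}$ and $v\equiv1$, and let $(Gh)(1)=0$ and $(Gh)(x)=h(x-1)$ for $x>1$. Then $r(G)=1$, but $0\le h\le Gh$ forces $h=0$. This is why proofs based on eigenvectors do not extend.

## 4. THE ROLE OF THE ASSUMPTIONS

Attainment is needed in Prop. 3.2, as is seen with one state, $U=(0,1)$, and $H(x,u,J)=uJ$. The next example shows that the individual weights must define the same function space.

**Example 4.1 (Incomparable Weights)**

Consider an SSP problem with states $i$ and $i'$, $i\ge1$. State $i'$ leads to $(i-1)'$, where $0'$ is the destination. At state $i$ we may jump to $(i^2)'$. Alternatively we may continue, and then move to $i+1$ or to the destination with equal probabilities.

Under a stationary policy and from a given state, the termination time $\tau$ is either bounded or geometric with parameter $1/2$. Hence $w_\mu(x)=E\{(4/3)^\tau\}$ is finite, and $G_\mu w_\mu\le(3/4)w_\mu$.

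However, a positive function $w$ serving all policies with modulus $\alpha<1$ would satisfy
$$w(1)\ge(2\alpha)^{-(i-1)}w(i)\ge(2\alpha)^{-(i-1)}\alpha^{-i^2}w(1'),\qquad i=1,2,\ldots,$$
which is impossible.

The model of [Ber12] imposes no regularity on $H$. In that generality the answer to our question is negative, even when $H$ is monotone and affine, $X$ is countable, and there are two controls. The function $\phi$ below is modeled on a phenomenon in ergodic optimization: all maximizing measures of a continuous function may have full support (Bousch and Jenkinson [BoJ02]).

**Example 4.2 (Failure Without Regularity)**

We work in the discrete setting, with $v\equiv1$ and $U(x)=\{0,1\}$. Let $X$ be the set of binary sequences $x=(x_1,x_2,\ldots)$ with finitely many ones. Write $ux=(u,x_1,x_2,\ldots)$ and $\sigma x=(x_2,x_3,\ldots)$. A *cylinder* is the set of sequences beginning with a given word. Give $X$ the topology generated by the cylinders, and let $C$ be the uniform closure of the functions that depend on finitely many coordinates.

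*A function that rewards variety.* Let $\ell_0=1$ and
$$m_k=k2^k,\qquad p_k=2^{k+1}(m_k+\ell_{k-1}),\qquad\ell_k=2p_k.$$
Let $E_k$ be the set of $x$ such that every binary word of length $k$ occurs in $x_1\cdots x_{\ell_k}$. Put
$$\phi=\sum_{k\ge1}2^{-k}1_{E_k}\in C,\qquad\beta=\lim_{t\to\infty}\ \sup_{y\in X}\ \frac1t\sum_{s=0}^{t-1}\phi(\sigma^sy).$$
The limit exists by subadditivity. For a word $b$, define $\beta_b$ in the same way, with an upper limit, restricting $y$ so that $b$ does not occur in $y_1\cdots y_{t-1}$. We claim that
$$\beta_b<\beta.\tag{4.1}$$

Let $b$ have length $k$, and let $y$ be restricted in this way. The terms of $\phi$ with index $j\ge k$ contribute at most $\sum_j2^{-j}\min\{1,\ell_j/t\}$ to the average, and this tends to zero. Now overwrite $y$ with the concatenation of all words of length $k$, at positions $ip_k+1,\ldots,ip_k+m_k$, for $i=0,\ldots,\lceil t/p_k\rceil$. The first $t$ shifts of the new sequence lie in $E_k$, so the $k$th term contributes $2^{-k}$. The terms with $j<k$ change for at most $m_k+\ell_{k-1}$ out of every $p_k$ shifts, which costs at most $2^{-k-1}$ in the limit. Thus $\beta\ge\beta_b+2^{-k-1}$.

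*A generalized limit.* Sikorski's theorem [Sik48] states that a homomorphism from a subalgebra of a Boolean algebra into a complete Boolean algebra extends to the whole algebra. Hence the identity on finite unions of cylinders extends to a homomorphism $\Theta$ from all subsets of $X$ into the complete algebra of regular open subsets of $X$.

For each $x$, choose an ultrafilter $\mathcal W_x$ of the latter algebra that includes every regular open set containing $x$. Let $(\Lambda J)(x)$ be the limit of $J$ along the ultrafilter $\{A\mid\Theta(A)\in\mathcal W_x\}$. Then $\Lambda$ is linear, monotone, and multiplicative, and it fixes every element of $C$. Moreover, $\Lambda1_A$ is constant on some cylinder, for every $A$. This is because it equals 1 on $\Theta(A)$ and 0 on $\Theta(X\setminus A)$, and these open sets cannot both be empty.

*The model.* Let $c=e^{\phi-\beta}$ and
$$H(x,u,J)=-1+c(x)(\Lambda J)(ux).$$
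For nonnegative $h\in C$ we have $(Gh)(x)=c(x)\max_uh(ux)$, and this function is again in $C$. Thus $\|G^t1\|$ is the supremum of the products of $c$ along paths $x^0,\ldots,x^{t-1}$ with $x^{s+1}=u_sx^s$. By the definition of $\beta$, we get $\alpha^*=1$.

Now let $\mu:X\mapsto\{0,1\}$ be any policy. Then $\Lambda\mu$ equals a constant $a\in\{0,1\}$ on the cylinder of some word $b'$. Define $(\hat Gh)(x)$ to be $c(x)h(ax)$ on this cylinder, and $c(x)\max_uh(ux)$ elsewhere. The mapping $\hat G$ preserves $C$. If $J\ge0$ and $\Lambda J\le h\in C$, then
$$(G_\mu J)(x)\le c(x)\big[\mu(x)h(1x)+(1-\mu(x))h(0x)\big].$$
Applying $\Lambda$ replaces $\mu$ by $\Lambda\mu$ on the right, so $\Lambda G_\mu J\le\hat Gh$. By induction, $\Lambda G_\mu^t1\le\hat G^t1$, and therefore
$$\|G_\mu^{t+1}1\|\le\|c\|\,\|\hat G^t1\|.$$

Along a path allowed by $\hat G$, none of $x^1,\ldots,x^{t-1}$ begins with the word $b=(1-a)b'$. So $b$ does not occur in the first $t-1$ letters of $x^{t-1}$. By Eq. (4.1),
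$$\alpha(\mu)\le e^{\beta_b-\beta}<1.$$

Thus every $T_\mu$ is a weighted sup-norm contraction, but there is no common weight with a common modulus less than 1. In fact Bellman's equation has no bounded solution. If $J=TJ$, then $h=-J$ satisfies $h\ge1+G_\mu h$ for the linear mapping $G_\mu$. Iterating gives $h\ge1$, and then $Gh=h-1$ would imply $\alpha^*<1$.

The mappings in this example expand the norm $\|\cdot\|$. If they do not, regularity is unnecessary.

**Proposition 4.1: (Nonexpansive Models)** In the discrete setting, let each $U(x)$ be finite and each $T_\mu$ be nonexpansive with respect to $\|\cdot\|$. If $\alpha(\mu)<1$ for all $\mu$, then $\alpha^*<1$.

**Proof:** We have $Gv\le v$. Suppose that $r(G)=1$. Then the functions $g_n=G^nv$ decrease and have norm 1. With $\epsilon_n=1/n!$, the sets $S_n=\{x\mid g_n(x)>(1-\epsilon_n)v(x)\}$ are nonempty and decreasing.

Choose $\mu_n$ with $G_{\mu_n}g_{n-1}=g_n$. Let $\mu$ be a policy that equals $\mu_n$ on $S_n\setminus S_{n+1}$, and at each $x\in\bigcap_nS_n$ equals $\mu_n(x)$ for infinitely many $n$.

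If $x\in S_n$, there is $m\ge n$ with $x\in S_m$ and $\mu(x)=\mu_m(x)$. Hence
$$(G_\mu g_{n-1})(x)\ge g_m(x)>(1-\epsilon_n)v(x).$$
For $n\ge2$ we also have $g_{n-1}\le(1-\epsilon_{n-1})v+\epsilon_{n-1}1_{S_{n-1}}v$. Sublinearity then gives
$$G_\mu(1_{S_{n-1}}v)\ge(1-1/n)1_{S_n}v.$$
It follows that $\|G_\mu^kv\|\ge1-k/n$ for all $n>k$. Thus $\alpha(\mu)=1$, a contradiction. **Q.E.D.**

## 5. MARKOVIAN DECISION PROBLEMS

Let $X$ and $U$ be Borel spaces, let the set $\Gamma$ of feasible pairs be Borel, and let
$$H(x,u,J)=g(x,u)+\int J(y)\,P(dy\mid x,u),$$
where $P$ is a Borel kernel of nonnegative measures. Their mass may exceed 1. The model thus includes discount factors that depend on the state and control, as well as exponential cost and population growth problems.

Here $G(x,u,h)=\int h(y)\,P(dy\mid x,u)$, so $G_\mu$ is the linear transition operator $P_\mu$. We assume that each $P_\mu$ is bounded on $B(X)$, and denote its spectral radius by $\rho(P_\mu)$.

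**Assumption 5.1: (Compactness and Continuity)** Each $U(x)$ is compact, and one of the following holds.

(a) $G(x,\cdot,h)$ is upper semicontinuous on $U(x)$ for all $x$ and $h\in B_+(X)$.

(b) The function $v$ is continuous, the set-valued mapping $U(\cdot)$ is upper semicontinuous, and $G(\cdot,\cdot,h)$ is upper semicontinuous on $\Gamma$ for all upper semicontinuous $h\in B_+(X)$.

These correspond to the usual setwise and weak continuity conditions. The first is automatic for finite control sets.

We use the following selection theorem [HPV76]. If a Borel function on $\Gamma$ is upper semicontinuous on each compact section $U(x)$, its maximum over $U(x)$ is a Borel function of $x$, and is attained by a Borel policy.

**Proposition 5.1: (Attainment of the Joint Spectral Radius)** Let Assumption 5.1 hold. Then
$$\max_{\mu\in\mathcal M}\rho(P_\mu)=\lim_{k\to\infty}\ \sup_{\mu_1,\ldots,\mu_k}\|P_{\mu_1}\cdots P_{\mu_k}\|^{1/k}=\alpha^*,\tag{5.1}$$
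and the maximum is attained. Moreover, the following are equivalent:

(i) There are a weight $w$ and an $\alpha<1$ with $\int w(y)\,P(dy\mid x,u)\le\alpha w(x)$ on $\Gamma$.

(ii) For every $\mu$, we have $\|P_\mu^kv\|\to0$.

(iii) For every $\mu$, the function $\sum_{k\ge0}P_\mu^kv$ belongs to $B(X)$.

**Proof:** The norm of a positive operator $Q$ on $B(X)$ is $\|Qv\|$, so $\rho(P_\mu)=r(G_\mu)$. Assumption 2.2(a) is the monotone convergence theorem. For Assumption 2.2(b), normalize the finite measure $v(y)P(dy\mid x,\mu(x))$, using the unit mass at $x$ if that measure is zero.

Under Assumption 5.1(a), the selection theorem gives Assumptions 2.3 and 2.1. It also shows that $G^kv$, which dominates every product $P_{\mu_1}\cdots P_{\mu_k}v$, is itself such a product. So the middle term of Eq. (5.1) is $r(G)$, and Prop. 3.1(b) proves the equation.

Under Assumption 5.1(b), let $\mathcal C$ be the closed convex cone of upper semicontinuous functions in $B_+(X)$. It contains $v$. For $h\in\mathcal C$, the maximum defining $Gh$ is attained by a policy, and is upper semicontinuous by Berge's theorem. Thus $G$ maps $\mathcal C$ into itself, and the middle term of Eq. (5.1) is again $r(G)$. The proof of Lemma 3.1(a) applies within $\mathcal C$ and gives $\alpha^*\le r(G)$. The reverse inequality holds because a common weight bounds all products.

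If $r(G)=0$, Eq. (5.1) follows. Otherwise normalize $r(G)=1$, and construct $h_n\in\mathcal C$ and $\mu_n$ as in the proof of Prop. 3.1. Lemma 3.3 involves only these policies, so it applies. Its first case yields the desired policy. In its second case, let $\bar h\in\mathcal C$ be the upper semicontinuous envelope of $h$. Then $h\le Fh\le G\bar h$. Since $G\bar h$ is upper semicontinuous,
$$\bar h\le G\bar h=P_\mu\bar h$$
for some $\mu$, and $\rho(P_\mu)\ge1$. This proves Eq. (5.1).

Finally, (i) says that $\alpha^*<1$, and (ii) says that $\rho(P_\mu)<1$ for all $\mu$. They are equivalent by Eq. (5.1), and they imply (iii). If (iii) holds, the sum $w_\mu$ is a weight with $P_\mu w_\mu=w_\mu-v$, so $\rho(P_\mu)<1$. **Q.E.D.**

When the costs per stage belong to $B(X)$, condition (ii) says exactly that $T_\mu^kJ$ converges in norm to a limit independent of $J$. Thus a common weight exists whenever iterative policy evaluation converges in this sense for every policy.

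The first equality in Eq. (5.1) depends on the freedom to paste policies. For general bounded families of matrices, the joint spectral radius is approached by normalized spectral radii of products [BeW92], but need not be attained by any product [BoM02]. For operators in infinite dimensions, even the approximation can fail [Gur95].

## 6. STOCHASTIC SHORTEST PATH PROBLEMS

In the model of Section 5, let $v\equiv1$ and $P(X\mid x,u)\le1$. The missing mass is the probability of moving to the destination. The expected number of stages to termination under $\mu$ is
$$N_\mu=\sum_{k\ge0}P_\mu^k1.$$
When $X$ is finite, $N_\mu$ is bounded exactly when $\mu$ is proper. The next proposition therefore extends Prop. 7.1 of [Ber12], under the standard continuity conditions, and keeps its policy-by-policy form.

**Proposition 6.1: (Contraction Property of SSP Problems)**

(a) Let Assumption 5.1 hold, and suppose that each $N_\mu$ is bounded, with a bound that may depend on $\mu$. Then there is a policy $\bar\mu$ with $N_{\bar\mu}\ge N_\mu$ for all $\mu$. All the $T_\mu$ satisfy Eq. (2.1) with
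$$w=N_{\bar\mu},\qquad\alpha=1-\frac1{\sup_xN_{\bar\mu}(x)}.$$

(b) Let $X$ be countable and the control sets arbitrary. Then $\alpha^*<1$ if and only if each $N_\mu$ is bounded and each nonstationary policy $\{\mu_0,\mu_1,\ldots\}$ terminates with probability 1 from every state.

**Proof:** (a) By Prop. 5.1, $r(G)<1$. Let $w=1+Gw$ as in Lemma 3.1(a), working in $\mathcal C$ under Assumption 5.1(b). Choose $\bar\mu$ with $P_{\bar\mu}w=Gw$. Iterating the relations $w=1+P_{\bar\mu}w$ and $w\ge1+P_\mu w$ gives $w=N_{\bar\mu}\ge N_\mu$. Moreover, $P_\mu w\le w-1\le\alpha w$.

(b) Assumptions 2.1 and 2.2 hold, and $N_\mu$ is bounded if and only if $\alpha(\mu)<1$. The expression in Eq. (3.1) is the probability of not terminating within $k+1$ stages. The result follows from Prop. 3.1(c). **Q.E.D.**

Thus bounds on hitting times are automatically uniform over policies. One might expect the same of mixing times, whose uniformity is a common hypothesis in average cost theory [HeL99]. The last example shows that this is false, even with two controls.

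**Example 6.1 (Mixing Rates Need Not Be Uniform)**

Let $\omega$ be irrational. The states are triples $(z,i,y)$, with $z,y\in[0,1)$ and $i\in\{0,1\}$. Under control $u\in\{0,1\}$, the next state is $(y,u,y')$ or $(y+\omega,1-u,y')$, with equal probabilities. Here $y'$ is independent and uniform, and addition is modulo 1.

Fix a Borel policy $\mu$. From time 1 on, the pairs $(z,i)$ form a Markov chain. With $\theta(\cdot)=\mu(z,i,\cdot)$, its transition density from $(z,i)$ is
$$\tfrac12\,1\{\theta(z')=i'\}+\tfrac12\,1\{\theta(z'-\omega)=1-i'\},$$
relative to the product of Lebesgue and counting measure, which has mass 2.

The set where this density is positive has measure greater than 1, unless $\theta(z')=1-\theta(z'-\omega)$ almost everywhere. That relation is impossible: it would make $\theta$ invariant under the irrational rotation by $2\omega$, and hence almost everywhere constant. So no two transition laws are mutually singular.

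The chain therefore has a single ergodic class and no cyclic subclasses. Since its density is bounded, Doeblin's theorem ([Doo53], Ch. V, §5) shows that its law converges geometrically in total variation, uniformly in the initial state. The same follows for the chain of triples.

Now let $\eta>0$, and choose $n$ with $n\omega$ within $\eta$ of $1/2$ modulo 1. Let $\theta_n(z)$ be 1 if the fractional part of $nz$ is at least $1/2$, and 0 otherwise. Then $\theta_n(y+\omega)=1-\theta_n(y)$ outside a set of measure at most $2\eta$. Consider the policy
$$\mu(z,i,y)=i+\theta_n(z)+\theta_n(y)\pmod2.$$
If the initial $y$ lies outside that set, the parity of $i+\theta_n(z)$ changes with probability at most $\eta$ per stage. Two initial states of opposite parity thus have $k$-stage laws at total variation distance at least $1-2k\eta$. Since $\eta$ is arbitrary, no rate of convergence is valid for all policies.

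## 7. CONCLUSIONS

We have shown that, under regularity and attainment conditions, the uniformity in the weighted sup-norm contraction assumption is a consequence of contraction for each policy on a fixed function space. The best common modulus is that of one stationary policy, on any measurable state space and without linearity or monotonicity. For MDP and SSP problems this yields necessary and sufficient conditions for the contractive theory to apply, stated in terms of individual Markov chains.

The result is qualitative, since it does not bound the ratio of the common weight to $v$. Example 4.2 shows that Assumption 2.2(a) cannot be omitted. We have not determined whether Assumption 2.2(b), which is automatic for countable state spaces and for MDP, can be omitted in general.
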